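\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Sc{\mathcal{S}}
\def\Pc{\mathcal{P}}
\def\Rc{\mathcal{R}}
\def\eps{\varepsilon}

\title{The Amount of Randomization Needed in\\ Time-Inconsistent Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

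\begin{document}
\maketitle

\begin{abstract}
Under non-exponential discounting, a stationary equilibrium of a Markov decision process (MDP) may have to randomize. For every nonincreasing summable discount function $\delta$, we determine how many actions it has to use in the worst case. The answer is the rank $r$ of the Hankel matrix $(\delta(s+t))_{s,t\ge0}$. In discrete time, with a Borel state space, compact actions, bounded action-continuous rewards, and dominated norm-continuous transitions, some equilibrium uses at most $r$ actions in each state. This cannot be improved, even for atomless transitions. If $r=\infty$, any prescribed lottery is the only equilibrium choice at some state of a countable-state MDP. With $d$ states, in discrete or continuous time, one can force the use of at least $k_i$ actions in each state $i$ if and only if $\max_i k_i\le r$ and $\sum_i k_i\le 2d-1$. In discrete time, if $\delta(t)=O(t^{-\alpha})$ for some $\alpha>1$, the worst-case regret caused by allowing only $k$ actions per state lies between two powers of the $(k+1)$-th Hankel singular value. For $\delta(t)=(1+\kappa t)^{-\alpha}$ with $\alpha>1$, it follows that the worst-case number of actions needed for an $\eps$-equilibrium is of exact order $\ln^2(1/\eps)$.
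\end{abstract}

\textbf{Keywords:} time inconsistency, non-exponential discounting, Markov decision processes, relaxed equilibria, purification, Hankel matrices

\section{Introduction}
An agent who discounts exponentially has no use for a lottery: under the usual compactness and continuity conditions, a discounted Markov decision process (MDP) has a deterministic stationary optimal policy (see Blackwell \cite{Blackwell65}). Observed time preferences are better described by other discount functions, such as the generalized hyperbolic one of Loewenstein and Prelec \cite{LP92} or the quasi-hyperbolic one of Laibson \cite{Laibson97}. With these, an agent wishes to revise her plan as time passes. Following Strotz \cite{Strotz55}, one then looks for an equilibrium among her successive selves.

Lotteries now become indispensable. Huang and Zhou \cite[Remark 10]{HZ21} give a two-state example without a deterministic stationary equilibrium. Bayraktar, Huang, Wang, and Zhou \cite{BHWZ} prove that a randomized one, called a \emph{relaxed equilibrium}, exists for finite state spaces and general summable discounting. Existence has since been obtained for countable state spaces by Cao and Wang \cite{CW26}, who also report on results for uncountable ones in \cite{Games}, and for controlled diffusions by Wang, Yu, Zhang, and Zhou \cite{WYZZ26}. These are existence theorems, and they leave open how complicated the lotteries have to be.

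Apart from the exponential case, we know of one family of discount functions for which this is understood in general MDPs. Under quasi-hyperbolic discounting, Ja\'skiewicz and Nowak \cite{JN21} show that two actions per state are enough, and that one is enough under further hypotheses on the transition law. Section 4 of \cite{BHWZ} asks when relaxed equilibria are needed, and observes in Remark 4.3 that the method of \cite{JN21} is tied to the quasi-hyperbolic form. It is thus unclear whether ``two'' is a feature of time inconsistency itself or of that particular discount function, and what happens under hyperbolic discounting.

In this paper, we answer these questions for every nonincreasing summable discount function $\delta$. The governing quantity is the rank $r$ of the Hankel matrix $(\delta(s+t))_{s,t\ge0}$. It equals $1$ for exponential discounting, $2$ for quasi-hyperbolic discounting, $n$ for a mixture of $n$ exponentials, and $\infty$ for generalized hyperbolic discounting. For Borel state spaces with dominated norm-continuous transitions, we show that every relaxed equilibrium can be replaced, without changing its value, by one that uses at most $r$ actions per state (Theorem~\ref{thm:upper}).

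The main work lies in the converse, which requires an example for \emph{each} $\delta$, with no positivity or algebraic structure to rely on. For $d$ states, we find exactly which numbers of actions can be forced: at least $k_i$ actions can be made necessary in each state $i$ if and only if
\begin{equation}\label{eq:adm}
\max_{i}k_i\le r\qquad\text{and}\qquad \sum_{i=1}^d k_i\le 2d-1;
\end{equation}
see Theorem~\ref{thm:finite}. The examples survive small perturbations of rewards and transitions. They rest on the fact that the response of continuation values to a change of policy is described by a Bezoutian kernel of rank $r-1$. An exact uniformization carries the result over to continuous time (Theorem~\ref{thm:cts}).

On infinite state spaces, we show that any lottery on at most $r$ actions can be made the only equilibrium choice (Theorem~\ref{thm:infinite}). Under hyperbolic discounting, a countable-state MDP can therefore compel the agent to draw her action uniformly from an interval. The theorem also holds for atomless transitions, so atomlessness alone guarantees a deterministic equilibrium for no non-exponential $\delta$.

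Since rank is unstable under perturbations of $\delta$, we also give a quantitative version. If $\delta(t)=O(t^{-\alpha})$ with $\alpha>1$, the worst-case regret of the best policy with $k$ actions per state is bounded above and below by powers of the $(k+1)$-th singular value of the Hankel matrix (Theorem~\ref{thm:approx}). For summable generalized hyperbolic discounting, the number of actions needed for regret $\eps$ is of exact order $\ln^2(1/\eps)$ in the worst case (Corollary~\ref{cor:hyp}).

Several tools are borrowed. Existence of an equilibrium, for which we claim no novelty, follows the weak-star approach of Nowak and Raghavan \cite{NR92}. Limiting randomization by preserving finitely many expectations is familiar from constrained MDPs (Feinberg and Shwartz \cite{FS96}), and the case $r=2$ of Theorem~\ref{thm:upper} contains the two-action result of \cite{JN21} in our setting. Other sources are credited where they are used. Throughout, rewards have the product form $\delta(t)g(x,u)$; the more general time dependence allowed in \cite{BHWZ} is not treated.

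The rest of the paper proceeds as follows. Section~\ref{sec:discrete} sets up the discrete-time problem, proves the upper bound (Section~\ref{subsec:upper}), and establishes the sharp results for finite (Section~\ref{subsec:finite}) and infinite (Section~\ref{subsec:infinite}) state spaces. Section~\ref{sec:cts} treats continuous time, and Section~\ref{sec:approx} treats approximate equilibria. Longer proofs are in the appendix.

\section{Randomization in Discrete Time}\label{sec:discrete}
Write $\N_0:=\N\cup\{0\}$, and let $\|\cdot\|$ denote the supremum norm of a function.

\begin{Assumption}\label{as:delta}
$\delta:\N_0\to[0,1]$ is nonincreasing, $\delta(0)=1$, and $\sum_{t\ge0}\delta(t)<\infty$.
\end{Assumption}

We put $\tau(T):=\sum_{t\ge T}\delta(t)$ and introduce the symmetric matrices
\[
H:=\big(\delta(s+t)\big)_{s,t\ge0},\qquad D:=\big(\delta(s+t)-\delta(s)\delta(t)\big)_{s,t\ge1}.
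\]

\begin{Definition}
The \emph{rank} of $\delta$ is the rank $r\in\N\cup\{\infty\}$ of $H$, i.e., the dimension of the linear span of the shifts $\delta(\cdot+s)$, $s\in\N_0$.
\end{Definition}

With the column vector $\delta_+:=(\delta(t))_{t\ge1}$, we have
\begin{equation}\label{eq:schur}
H=\begin{pmatrix}1&0\\ \delta_+&I\end{pmatrix}\begin{pmatrix}1&0\\0&D\end{pmatrix}\begin{pmatrix}1&\delta_+^\top\\0&I\end{pmatrix}.
\end{equation}
Hence $D$ has rank $r-1$, and $r=1$ exactly when $\delta$ is \emph{exponential}, i.e., $\delta(t)=\delta(1)^t$. The quasi-hyperbolic function, $\delta(t)=\beta\gamma^t$ for $t\ge1$ with $\beta,\gamma\in(0,1)$, has $r=2$.

A \emph{model} consists of a standard Borel state space $\Sc$, a compact metric action space $U$, a reward $g:\Sc\times U\to\R$, and a transition kernel $p(dy\,|\,x,u)$.

\begin{Assumption}\label{as:model}
$g$ is bounded, Borel, and continuous in $u$. There are a probability measure $\mu$ on $\Sc$ and a Borel function $\rho$ such that $p(dy\,|\,x,u)=\rho(x,u,y)\mu(dy)$ and, for each $x$, the map $u\mapsto\rho(x,u,\cdot)\in L^1(\mu)$ is continuous.
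\end{Assumption}

For countable $\Sc$, the condition on $p$ says only that each transition probability is continuous in $u$. Both assumptions are in force whenever we work in discrete time.

Let $\Pi$ be the set of Borel maps $\pi:\Sc\to\Pc(U)$. Write $g^\pi$ and $P^\pi$ for the reward and the transition operator obtained by averaging over $\pi(x)$. Let $G^\pi_s(x,u)$ be the expected reward at time $s$ when the agent starts at $x$, takes the action $u$, and follows $\pi$ afterwards. It is Borel in $x$ and continuous in $u$. For $t\in\N_0$, set
\[
Q^\pi_t(x,u):=\sum_{s\ge0}\delta(t+s)G^\pi_s(x,u),\qquad V^\pi_t(x):=\int_U Q^\pi_t(x,u)\,\pi(x)(du),
\]
so that
\begin{equation}\label{eq:rec}
Q^\pi_t(x,u)=\delta(t)g(x,u)+\int_\Sc V^\pi_{t+1}(y)\,p(dy\,|\,x,u).
\end{equation}
Thus $V^\pi_0$ is the value of $\pi$, and $Q^\pi_0(x,u)$ is the value of a one-period deviation to $u$.

\begin{Definition}\label{def:eq}
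The \emph{regret} of $\pi\in\Pi$ is
\[
\Rc(\pi):=\sup_{x\in\Sc}\Big(\max_{u\in U}Q^\pi_0(x,u)-V^\pi_0(x)\Big).
\]
We call $\pi$ a \emph{(relaxed) equilibrium} if $\Rc(\pi)=0$, and an \emph{$\eps$-equilibrium} if $\Rc(\pi)\le\eps$.
\end{Definition}

Equivalently, $\pi$ is an equilibrium if each $\pi(x)$ is concentrated on $E^\pi(x):=\argmax_uQ^\pi_0(x,u)$. For finite $\Sc$, this is the notion in \cite[Definition 2.2]{BHWZ}.

\subsection{Equilibria with at Most $r$ Actions per State}\label{subsec:upper}
Our starting point is the following existence result, proved for completeness in Appendix~\ref{app:exist}.

\begin{Proposition}\label{prop:exist}
Every model has an equilibrium.
\end{Proposition}

The current self is indifferent among the actions in $E^\pi(x)$, but earlier selves are not. The next lemma shows that $D$ records how much they care.

\begin{Lemma}\label{lem:sparse}
Let $\pi$ be an equilibrium.
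\begin{itemize}
\item[(a)] Let $n\in\N_0$ and let $h:\Sc\times U\to\R^n$ be Borel in $x$ and continuous in $u$. There is $\pi'\in\Pi$ such that, for all $x$, $\pi'(x)$ is concentrated on at most $n+1$ points of $E^\pi(x)$ and $\int h(x,\cdot)\,d\pi'(x)=\int h(x,\cdot)\,d\pi(x)$.
\item[(b)] Let $\pi'\in\Pi$, with $\pi'(x)$ concentrated on $E^\pi(x)$ for all $x$. Put
\[
\Delta_s(x):=\int_U G^\pi_s(x,\cdot)\,d\big(\pi'(x)-\pi(x)\big),\qquad A_t(x):=\int_U Q^\pi_t(x,\cdot)\,d\big(\pi'(x)-\pi(x)\big).
\]
Then $A_t=\sum_{s\ge1}D(t,s)\Delta_s$ for $t\ge1$, and for every $T\in\N$,
\begin{equation}\label{eq:stab}
\tfrac12\Rc(\pi')\le\|V^{\pi'}_1-V^\pi_1\|\le\sum_{t=1}^{T-1}\|A_t\|+2\|g\|\tau(T).
\end{equation}
\end{itemize}
\end{Lemma}

\begin{proof}
(a) For $u_0,\dots,u_n\in U$ and a probability vector $(\lambda_0,\dots,\lambda_n)$, consider
\[
\sum_{l=0}^n\big(V^\pi_0(x)-Q^\pi_0(x,u_l)\big)+\Big|\sum_{l=0}^n\lambda_lh(x,u_l)-\int h(x,\cdot)\,d\pi(x)\Big|.
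\]
This is nonnegative, Borel in $x$, and continuous in the remaining variables, which range over a compact set. By Carath\'eodory's theorem for the compact set $h(x,E^\pi(x))$, its minimum is zero. The measurable maximum theorem \cite[Theorem 18.19]{AB06} provides a Borel minimizer.

(b) We have $A_t=\sum_{s\ge0}\delta(t+s)\Delta_s$ and $A_0=0$. Subtracting $\delta(t)A_0$ gives the formula for $A_t$. By \eqref{eq:rec},
$V^{\pi'}_t-V^\pi_t=A_t+P^{\pi'}(V^{\pi'}_{t+1}-V^\pi_{t+1})$.
Iterating, and using $\|V^\pi_T\|,\|V^{\pi'}_T\|\le\|g\|\tau(T)$, gives the second inequality in \eqref{eq:stab}. The first holds because $\|Q^{\pi'}_0-Q^\pi_0\|\le\|V^{\pi'}_1-V^\pi_1\|$ and $\pi'(x)$ is concentrated on $E^\pi(x)$.
\end{proof}

\begin{Theorem}\label{thm:upper}
Suppose $r<\infty$. For every equilibrium $\pi$, there is an equilibrium $\pi'$ with $Q^{\pi'}_0=Q^\pi_0$, $V^{\pi'}_0=V^\pi_0$, and $|\supp\pi'(x)|\le r$ for all $x\in\Sc$. In particular, every model has an equilibrium that uses at most $r$ actions per state.
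\end{Theorem}

\begin{proof}
Choose $t_1,\dots,t_{r-1}$ such that the corresponding rows of $D$ span all of its rows. Apply Lemma~\ref{lem:sparse} (a) with $h=(Q^\pi_{t_1},\dots,Q^\pi_{t_{r-1}})$. Then $A_{t_l}=0$ for all $l$, so $A_t=0$ for all $t$ by part (b). Letting $T\to\infty$ in \eqref{eq:stab} gives $\Rc(\pi')=0$ and $V^{\pi'}_1=V^\pi_1$. Hence $Q^{\pi'}_0=Q^\pi_0$, and maximizing over $u$ gives $V^{\pi'}_0=V^\pi_0$. The last claim follows from Proposition~\ref{prop:exist}.
\end{proof}

\subsection{The Exact Answer for Finite State Spaces}\label{subsec:finite}
Let $\Sc=\{1,\dots,d\}$, and write $p^u_i\in\R^d$ for the transition probabilities out of $i$ under $u$. With $F(z):=\sum_{t\ge0}\delta(t+1)z^t$, we have $V^\pi_1=F(P^\pi)g^\pi$. For $z,w\in(-1,1)$, define
\begin{equation}\label{eq:K}
K(z,w):=\sum_{s,t\ge1}D(s,t)z^{s-1}w^{t-1}=\frac{F(z)-F(w)}{z-w}-F(z)F(w),
\end{equation}
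where the quotient is $F'(z)$ if $z=w$. A bounded sequence is determined by its generating function, so the kernel $K$ has rank $r-1$.

Our examples need nonzero \emph{principal} minors of $K$. For a general symmetric kernel, rank does not provide these: $(z-w)^2$ has rank $3$ and vanishes on the diagonal. What helps here is the Bezoutian form of $K$, together with the classical fact that this form is preserved by Schur complements (see Kailath and Sayed \cite{KS95}).

\begin{Lemma}\label{lem:bezout}
Let $m\in\N$ with $m\le r-1$, and let $I_1,\dots,I_m\subset(-1,1)$ be nonempty open intervals. There are $z_a\in I_a$ such that all leading principal minors of $(K(z_a,z_b))_{a,b\le m}$ are nonzero.
\end{Lemma}

\begin{proof}
Call a kernel \emph{Bezoutian} if it has the form
\[
B(z,w)=\frac{\phi(z)\psi(w)-\psi(z)\phi(w)}{z-w}
\]
with $\phi,\psi$ real-analytic on $(-1,1)$. The kernel $K$ is Bezoutian, with $\phi=F$ and $\psi(z)=1+zF(z)$.

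Let $B\not\equiv0$ be Bezoutian. Its diagonal $B(z,z)$ is the Wronskian $\phi'\psi-\psi'\phi$. If this vanished on an interval, the analytic functions $\phi,\psi$ would be linearly dependent and $B$ would vanish. So every open interval contains a point $z_1$ with $B(z_1,z_1)\ne0$. After a linear change of $(\phi,\psi)$ with determinant one, we may assume $\phi(z_1)=0$ and $\psi(z_1)=1$. Then $\chi(z):=B(z,z_1)=\phi(z)/(z-z_1)$ is analytic, and
\[
(z-w)\chi(z)\chi(w)=\phi(z)\chi(w)-\chi(z)\phi(w).
\]
Hence the Schur complement $B(z,w)-\chi(z)\chi(w)/\chi(z_1)$ is Bezoutian, with the pair $(\phi,\psi-\chi/\chi(z_1))$. Its rank is at least that of $B$ minus one.

Starting from $K$, we can therefore take this step $m$ times, with the $a$-th point $z_a$ in $I_a$. This is Gaussian elimination on $(K(z_a,z_b))$ with nonzero pivots, and the leading principal minors are products of the pivots.
\end{proof}

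Lemma~\ref{lem:bezout} lets us build a model in which every departure from one particular average action creates an incentive to deviate. The construction is in Appendix~\ref{app:block}.

\begin{Lemma}\label{lem:block}
Let $m\in\N$ with $m\le r-1$. There is a model with states $\{1,\dots,m,\partial\}$ and finitely many actions in which $\partial$ is absorbing with zero reward, actions matter only in state $1$, and every equilibrium satisfies $|\supp\pi(1)|\ge m+1$.
\end{Lemma}

Call $k=(k_1,\dots,k_d)\in\N^d$ \emph{admissible} if it satisfies \eqref{eq:adm}, and let $k(\pi):=(|\supp\pi(i)|)_{i\in\Sc}$. We can now state the main result for finite state spaces, whose proof is in Appendix~\ref{app:finite}.

\begin{Theorem}\label{thm:finite}
Let $\Sc=\{1,\dots,d\}$.
\begin{itemize}
\item[(a)] Every model has an equilibrium $\pi$ for which $k(\pi)$ is admissible. If $U$ is finite, then for every $p$ and Lebesgue-almost every $g\in\R^{\Sc\times U}$, all equilibria have this property.
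\item[(b)] For every admissible $k$, there are a finite set $U$ and a nonempty open set of pairs $(g,p)\in\R^{\Sc\times U}\times\Pc(\Sc)^{\Sc\times U}$ for which every equilibrium satisfies $|\supp\pi(i)|\ge k_i$ for all $i\in\Sc$.
\end{itemize}
\end{Theorem}

The largest entry that an admissible vector can have is $\min\{r,d\}$. This gives the next statement.

\begin{Corollary}\label{cor:min}
The least $k$ such that every $d$-state model has an equilibrium with at most $k$ actions per state is $\min\{r,d\}$. In particular, all two-state models have a deterministic equilibrium if and only if $\delta$ is exponential.
\end{Corollary}

\begin{Remark}
The open set in (b) contains models in which all transition probabilities are positive. Also, each action may be replaced by a compact interval of copies of itself, with the intervals pairwise disjoint. The resulting models force the same numbers of actions and satisfy the Lipschitz and cone conditions of \cite{BHWZ}.
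\end{Remark}

\subsection{The Exact Answer for Infinite State Spaces}\label{subsec:infinite}
Two questions remain. When $r=\infty$, is there always an equilibrium with finite supports? And does randomization disappear when the transitions are atomless? One construction answers both.

A \emph{dual system} is a family $(a_j,b_j,\sigma_j)_{j\in J}$, with $J=\{1,\dots,n\}$ or $J=\N$, of finitely supported sequences $a_j,b_j:\N\to\R$ and numbers $\sigma_j>0$ such that
\begin{equation}\label{eq:dual}
\|a_j\|_{\ell^1}\le1,\qquad\|b_j\|_{\ell^1}\le\tfrac12,\qquad a_j\cdot Db_l=\sigma_j1_{\{j=l\}}.
\end{equation}
A dual system exists whenever $|J|\le r-1$, including $J=\N$ when $r=\infty$. Indeed, suppose that the first $j-1$ triples have been chosen. As $D$ has rank at least $j$, there is a finitely supported $b_j$ with $Db_j\ne0$ and $a_l\cdot Db_j=0$ for $l<j$. Then $Db_1,\dots,Db_j$ are linearly independent, so some finitely supported $a_j$ satisfies $a_j\cdot Db_l=1_{\{j=l\}}$ for $l\le j$. It remains to rescale $a_j$ and $b_j$.

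Given a dual system, let $a_j$ be supported in $\{1,\dots,T_j\}$, and take $\eta_j>0$ with
\begin{equation}\label{eq:eta}
\sum_{j\in J}12\,T_j^2\eta_j\le1,\qquad\sum_{j\in J}\sqrt{\eta_j/\sigma_j}\le\tfrac12.
\end{equation}
Let $(\Theta,\zeta)$ be either $[0,1]$ with Lebesgue measure or $\{0\}$ with unit mass. Fix weights $\omega_c>0$, indexed by the rationals $c\in(0,1]$, that sum to one. For bounded Borel $y:\Theta\to\R$, put
\[
y[c]:=\int_{\{\theta\le c\}}y\,d\zeta,\qquad\|y\|_*^2:=\sum_c\omega_c\,y[c]^2.
\]
Note that $\|y\|_*=0$ only if $y=0$ $\zeta$-a.e., and that $\|y\|_*=|y(0)|$ when $\Theta=\{0\}$. The following estimate, proved in Appendix~\ref{app:gadget}, is also the key to Section~\ref{sec:approx}.

\begin{Lemma}\label{lem:gadget}
In the above setting, let $\nu\in\Pc(U)$, and let $f_j\in C(U)$ satisfy $\|f_j\|\le1$ and $\int f_j\,d\nu=0$ for $j\in J$. There is a model with $\|g\|\le1$, whose state space consists of $\Theta$ and countably many auxiliary states where actions have no effect, with the following properties. Any $\pi$ that equals $\nu$ on $\Theta$ is an equilibrium, and every $\pi\in\Pi$ satisfies
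\begin{equation}\label{eq:gadget}
\Rc(\pi)\ge\frac12\sum_{j\in J}\sigma_j\|y_j\|_*^2,\qquad\text{where }\ y_j(\theta):=\eta_j\int_Uf_j\,d\pi(\theta).
\end{equation}
Assumption~\ref{as:model} holds for any $\mu$ that is proportional to $\zeta$ on $\Theta$ and charges $\Theta$ and every auxiliary state.
\end{Lemma}

\begin{Theorem}\label{thm:infinite}
Let $U$ be a compact metric space with at most $r$ elements (no restriction if $r=\infty$), and let $\nu\in\Pc(U)$.
\begin{itemize}
\item[(a)] There are a model with countable state space and a state $x_0$ such that $\pi$ is an equilibrium if and only if $\pi(x_0)=\nu$.
\item[(b)] There are a model with atomless $\mu$ and a set $\Theta\subset\Sc$ with $\mu(\Theta)>0$ such that every equilibrium satisfies $\pi(x)=\nu$ for $\mu$-a.e.\ $x\in\Theta$.
\end{itemize}
\end{Theorem}

\begin{proof}
The case $|U|=1$ is trivial. If $U=\{u_0,\dots,u_n\}$ with $1\le n\le r-1$, take $J=\{1,\dots,n\}$ and $f_j=1_{\{u_j\}}-\nu(\{u_j\})$. If $U$ is infinite, then $r=\infty$; take $J=\N$ and $f_j=\frac12(h_j-\int h_j\,d\nu)$, where $(h_j)$ is dense in the unit ball of $C(U)$. In both cases, $\nu$ is the only probability measure that annihilates all $f_j$. By \eqref{eq:gadget}, every equilibrium equals $\nu$ $\zeta$-a.e.\ on $\Theta$.

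Taking $\Theta=\{0\}$ proves (a). For (b), take $\Theta=[0,1]$ and replace each auxiliary state by a copy of $[0,1]$, entered according to the uniform distribution. This makes $\mu$ atomless and does not change $Q^\pi_t$ on $\Theta$.
\end{proof}

\begin{Remark}
For any non-exponential $\delta$, part (b) with two actions gives a model with atomless transitions and no deterministic equilibrium. So the purification theorem of \cite{JN21} cannot hold under atomlessness alone. The obstruction resembles the one found by Khan, Rath, and Sun \cite{KRS99} in games with private information: a deterministic policy can imitate $\nu$ in the weak sense, but cannot match it against infinitely many test functions at once.
\end{Remark}

\section{Randomization in Continuous Time}\label{sec:cts}
Let $\Sc=\{1,\dots,d\}$ and let $U$ be a compact metric space. Each action $u$ now determines a rate matrix $q^u$ with rows $q^u_i$. Let $q^\pi$ be the rate matrix obtained by averaging the $i$-th row over $\pi(i)$.

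\begin{Assumption}\label{as:cts}
$g(i,u)$ and $q^u$ are continuous in $u$. The function $\tilde\delta:[0,\infty)\to[0,1]$ is continuous, nonincreasing, and integrable, with $\tilde\delta(0)=1$.
\end{Assumption}

The rank of $\tilde\delta$ is the dimension of the span of its shifts $\tilde\delta(\cdot+s)$, $s\ge0$. The value of $\pi$ is $\tilde J^\pi:=\int_0^\infty\tilde\delta(t)e^{tq^\pi}g^\pi\,dt$. Let $\pi'\otimes_\eps\pi$ use $\pi'$ on $[0,\eps)$ and $\pi$ afterwards. As in \cite{HZ21,BHWZ}, $\pi$ is an equilibrium if
\[
\limsup_{\eps\downarrow0}\frac{\tilde J^{\pi'\otimes_\eps\pi}(i)-\tilde J^\pi(i)}{\eps}\le0,\qquad\forall\pi'\in\Pi,\ i\in\Sc.
\]
We have $\tilde J^{\pi'\otimes_\eps\pi}=\eps g^{\pi'}+(I+\eps q^{\pi'})\tilde V_\eps+o(\eps)$, where $\tilde V_\eps:=\int_0^\infty\tilde\delta(\eps+t)e^{tq^\pi}g^\pi dt\to\tilde J^\pi$. Subtracting the same expansion for $\pi'=\pi$ recovers \cite[Proposition 3.2]{BHWZ}: $\pi$ is an equilibrium if and only if
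\begin{equation}\label{eq:ctschar}
\supp\pi(i)\subseteq\argmax_{u\in U}\big\{g(i,u)+q^u_i\cdot\tilde J^\pi\big\},\qquad\forall i\in\Sc.
\end{equation}

Uniformization, classical under exponential discounting (Serfozo \cite{Serfozo79}), remains exact here if the discount function is transformed as well. Take $\Lambda>0$ with $\Lambda\ge\max_{i,u}|q^u_{ii}|$, and let $0=\Gamma_0<\Gamma_1<\cdots$ be the arrival times of a Poisson process with rate $\Lambda$.

\begin{Lemma}\label{lem:unif}
Let Assumption~\ref{as:cts} hold. Then $\delta(n):=\E[\tilde\delta(\Gamma_n)]$ satisfies Assumption~\ref{as:delta} and has the same rank as $\tilde\delta$. The discrete-time model with reward $g$, transitions $p^u:=I+q^u/\Lambda$, and discount function $\delta$ has the same equilibria as the continuous-time model.
\end{Lemma}

\begin{proof}
Clearly $\delta$ is nonincreasing and $\delta(0)=1$. As $\Gamma_{n+1}$ has density $\Lambda e^{-\Lambda t}(\Lambda t)^n/n!$, we get $\sum_{n\ge1}\delta(n)=\Lambda\int_0^\infty\tilde\delta<\infty$ and
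\[
\Lambda\tilde J^\pi=\sum_{n\ge0}\int_0^\infty\tilde\delta(t)\Lambda e^{-\Lambda t}\frac{(\Lambda t)^n}{n!}\,dt\;(P^\pi)^ng^\pi=V^\pi_1.
\]
Hence $g(i,u)+q^u_i\cdot\tilde J^\pi=Q^\pi_0(i,u)-V^\pi_1(i)$, and \eqref{eq:ctschar} is the discrete-time equilibrium condition.

The linear map $f\mapsto(\E f(\Gamma_n))_{n\ge0}$ is injective on bounded continuous functions, because it determines all derivatives at $\Lambda$ of the Laplace transform of $f$. Applying it to the kernel $\tilde\delta(s+t)$, first in $s$ and then in $t$, yields $\delta(n+m)$. Neither step changes the rank.
\end{proof}

\begin{Theorem}\label{thm:cts}
Under Assumption~\ref{as:cts}, Theorem~\ref{thm:finite} and Corollary~\ref{cor:min} hold in continuous time, with $r$ the rank of $\tilde\delta$ and with rate matrices $q$ in place of $p$.
\end{Theorem}

\begin{proof}
Part (a) of Theorem~\ref{thm:finite} transfers by Lemma~\ref{lem:unif}. For part (b), apply the discrete-time result to the function $\delta$ obtained with $\Lambda=1$, and shrink the open set so that all transition probabilities are positive. Its image under $(g,p)\mapsto(g,p-I)$ is an open set of continuous-time models, to which Lemma~\ref{lem:unif} applies with $\Lambda=1$. The corollary follows as before.
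\end{proof}

\section{Discussion: How Many Actions for a Given Accuracy?}\label{sec:approx}
We return to discrete time. A small change of $\delta$ can move its rank from $1$ to $\infty$, so it is natural to ask how much is lost by restricting the number of actions. For $k\in\N$, define
\[
e_k:=\sup\ \inf\big\{\Rc(\pi):\ \pi\in\Pi,\ |\supp\pi(x)|\le k\ \ \forall x\in\Sc\big\},
\]
where the supremum is over all models with $\|g\|\le1$. Since $\delta$ is summable, $H$ is a compact operator on $\ell^2(\N_0)$. Let $s_1\ge s_2\ge\cdots$ be its singular values. Theorems~\ref{thm:upper} and \ref{thm:finite} say that $e_k=0$ if and only if $s_{k+1}=0$. The next result, proved in Appendix~\ref{app:approx}, makes this quantitative.

\begin{Theorem}\label{thm:approx}
Suppose $\delta(t)=O(t^{-\alpha})$ for some $\alpha>1$. There are $c,C,\gamma_1,\gamma_2>0$, depending only on $\delta$, such that
\[
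c\,s_{k+1}^{\gamma_1}\le e_k\le C\,s_{k+1}^{\gamma_2},\qquad\forall k\in\N.
\]
The lower bound still holds if only models with finitely many states and actions are allowed.
\end{Theorem}

\begin{Remark}
By the theorem of Adamyan, Arov, and Krein \cite{AAK71}, $s_{k+1}$ is the distance from $H$ to the Hankel operators of rank at most $k$. Up to powers, then, restricting the agent to $k$ actions costs as much as approximating her discount function by a sequence of rank at most $k$. We do not determine the best exponents.
\end{Remark}

For power-like sequences, Hankel singular values decay exponentially in $\sqrt k$, a phenomenon going back to Widom \cite{Widom66}. Appendix~\ref{app:hyp} proves the estimates we need and deduces the following.

\begin{Corollary}\label{cor:hyp}
Let $\delta(t)=(1+\kappa t)^{-\alpha}$ with $\kappa>0$ and $\alpha>1$. Then $r=\infty$, and there are $c,C>0$ such that
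\[
c\,e^{-C\sqrt k}\le e_k\le C\,e^{-c\sqrt k},\qquad\forall k\in\N.
\]
Consequently, the least $k$ such that every model with $\|g\|\le1$ has an $\eps$-equilibrium with at most $k$ actions per state is of exact order $\ln^2(1/\eps)$ as $\eps\downarrow0$.
\end{Corollary}

\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:exist}}\label{app:exist}
Let $\mathcal Y$ be the set of $\mu$-equivalence classes of elements of $\Pi$, with the weak-star topology of the dual of the separable space $L^1(\mu;C(U))$. It is convex, compact, and metrizable (cf.\ \cite{NR92}). Since $p(\cdot\,|\,x,u)\ll\mu$, the function $Q^\pi_t$ depends only on the class of $\pi$. We claim that $\pi^n\to\pi$ in $\mathcal Y$ implies
\begin{equation}\label{eq:Qconv}
\max_{u\in U}|Q^{\pi^n}_t(x,u)-Q^\pi_t(x,u)|\to0,\qquad\forall x\in\Sc,\ t\in\N_0.
\end{equation}
Replacing $\delta$ by $\delta1_{[0,T)}$ changes each $Q_t$ by at most $\|g\|\tau(T)$. We may thus assume that $\delta$ has finite support and argue by backward induction on $t$. If \eqref{eq:Qconv} holds for $t+1$, dominated convergence and $\pi^n\to\pi$ give $\int\psi V^{\pi^n}_{t+1}d\mu\to\int\psi V^\pi_{t+1}d\mu$ for each $\psi\in L^1(\mu)$. As the functions $V^{\pi^n}_{t+1}$ are uniformly bounded, the convergence is uniform over the compact set $\{\rho(x,u,\cdot):u\in U\}$. By \eqref{eq:rec}, this proves \eqref{eq:Qconv} for $t$.

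To each $\pi$, assign the set of $\pi'\in\mathcal Y$ with $\iint Q^\pi_0\,d\pi'(x)\,\mu(dx)=\int\max_uQ^\pi_0\,d\mu$. This set is convex, and it is nonempty by the measurable maximum theorem. The correspondence has a closed graph by \eqref{eq:Qconv}. The Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB06} yields a fixed point $\pi$, which satisfies the equilibrium condition outside a $\mu$-null Borel set. On that set, redefine $\pi(x)$ as the point mass at a Borel selection of $E^\pi(x)$. This leaves $Q^\pi_0$ unchanged and produces an equilibrium.

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}
Here $|\cdot|$ is the Euclidean norm and $\mathbf e_1$ is the first basis vector of $\R^m$.

\emph{Step 1: a reference chain.} Let $O$ be a symmetric orthogonal matrix with $O\mathbf e_1=m^{-1/2}(1,\dots,1)^\top$; a reflection will do. For $z=(\frac12,0,\dots,0)$, every entry of $P:=O\diag(z)O$ equals $\frac1{2m}$. By Lemma~\ref{lem:bezout}, we can move $z$ slightly so that $P$ has positive entries and row sums less than one, and $\mathbf K:=(K(z_a,z_b))_{a,b\le m}$ has nonzero leading principal minors.

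For a vector $h\in\R^m$ to be chosen, put $v:=F(P)h$ and
\[
\Phi(y):=F(P+\mathbf e_1y^\top)\big(h-(y\cdot v)\mathbf e_1\big).
\]
This map is analytic near $y=0$, with $\Phi(0)=v$. Differentiating the power series shows that its derivative $L$ at $0$ is
\[
Ly=\sum_{s,t\ge0}\big(\delta(s+t+2)-\delta(s+1)\delta(t+1)\big)\,(y\cdot P^th)\,P^s\mathbf e_1.
\]
In view of \eqref{eq:K}, this means $OLO=m^{-1/2}\,\mathbf K\diag(Oh)$.

\emph{Step 2: choice of $h$.} We use the scaling device of Fisher and Fuller \cite{FF58}. Let $(Oh)_b=\pm\vartheta^b$ with $\vartheta>0$, and choose the signs successively so that all leading principal minors of $N:=-\mathbf K\diag(Oh)$ are positive. The leading minor of size $j$ is a positive multiple of $\vartheta^{1+\dots+j}$, and every other principal minor of size $j$ carries a higher power of $\vartheta$. For small $\vartheta$, all coefficients of the polynomial $\lambda\mapsto\det(\lambda I+N)$ are therefore positive. Hence $L$ has no eigenvalue in $[0,\infty)$, and
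\[
c:=\min_{|e|=1}\big(|Le|-(e\cdot Le)^+\big)>0.
\]
By scaling, $|Ly|-y\cdot Ly\ge c|y|$ whenever $|y|\le1$.

\emph{Step 3: the model.} Let $U$ be a finite subset of the unit sphere such that any $m$ or fewer of its elements are linearly independent and
\begin{equation}\label{eq:net}
\max_{u\in U}(u-y)\cdot Ly\ge\tfrac c2|y|,\qquad\forall\,|y|\le1.
\end{equation}
For $m=1$, take $U=\{-1,1\}$. For $m\ge2$, take a sufficiently fine net in general position; \eqref{eq:net} then follows from Step 2. Given a small $\eta>0$, let the action $u$ produce the transition matrix $P+\eta\mathbf e_1u^\top$ and the reward vector $h-\eta(u\cdot v)\mathbf e_1$ on $\{1,\dots,m\}$. The missing probability goes to $\partial$.

Let $\pi\in\Pi$, and let $y$ be the mean of $\pi(1)$. On $\{1,\dots,m\}$, we have $V^\pi_1=\Phi(\eta y)$. Up to a term independent of $u$, the quantity $Q^\pi_0(1,u)$ equals $\eta\,u\cdot(\Phi(\eta y)-v)$. By Taylor's formula and \eqref{eq:net},
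\[
\max_uQ^\pi_0(1,u)-V^\pi_0(1)=\eta\max_{u\in U}(u-y)\cdot\big(\Phi(\eta y)-v\big)\ge\eta^2\big(\tfrac c2-C\eta\big)|y|,
\]
with $C$ independent of $y$ and of small $\eta$. Fix $\eta$ with $C\eta<c/2$. Then every equilibrium has $y=0$. The support of $\pi(1)$ is thus linearly dependent, so it has at least $m+1$ elements.

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
(a) First let $U$ be finite and fix $p$. There are finitely many possible supports, so in Steps 1 and 2 we fix nonempty sets $U_i\subseteq U$, put $k_i:=|U_i|$, and consider only policies with $\supp\pi(i)=U_i$ for all $i$.

\emph{Step 1: the bound on the sum.} Pick $u_i\in U_i$. In equilibrium,
\[
g(i,u)-g(i,u_i)=-(p^u_i-p^{u_i}_i)\cdot V^\pi_1,\qquad\forall i\in\Sc,\ u\in U_i\setminus\{u_i\}.
\]
As a function of $g$, the left side is a linear surjection onto a space of dimension $\sum_i(k_i-1)$. The right side lies in a fixed subspace of dimension at most $d-1$, since adding a constant to $V^\pi_1$ does not affect it. So if $\sum_ik_i\ge2d$, then $g$ lies in a proper subspace.

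\emph{Step 2: for almost every $g$, each equilibrium has $\supp\pi(i)=E^\pi(i)$ for all $i$.} This is a dimension count in the manner of Harsanyi \cite{Harsanyi73}. The policies with the given supports form a manifold of dimension $\sum_i(k_i-1)$, on which $P^\pi$ has a fixed pattern of zeros. The eigenvalues of $P^\pi$ of modulus one are semisimple. They and their multiplicities are determined by the closed classes and their periods, and so do not depend on $\pi$. Locally in $\pi$, we therefore have
\[
F(P^\pi)=\sum_{|\lambda|=1}F(\lambda)\,\mathsf E_\lambda(\pi)+\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}F(z)(zI-P^\pi)^{-1}dz
\]
for some $\varrho<1$, where $\mathsf E_\lambda(\pi)$ are the Riesz projections. Hence $F(P^\pi)$ is smooth on the manifold.

Suppose that $\pi$ is an equilibrium and $u_0\in E^\pi(i_0)\setminus U_{i_0}$. With $h:=g^\pi$,
\[
g(i,u)=h(i)+(P^\pi_i-p^u_i)\cdot F(P^\pi)h
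\]
for all $(i,u)$ with $u\in U_i$, and also for $(i_0,u_0)$. These $1+\sum_ik_i$ coordinates of $g$ thus lie in the image of a smooth map of $(\pi,h)$, whose domain has dimension $\sum_ik_i$. Such an image is a null set, which proves the claim.

\emph{Step 3: the bound on each entry.} Let $r<\infty$, and let $g$ avoid all the null sets in Step 2. For an equilibrium $\pi$, take $\pi'$ from Theorem~\ref{thm:upper}. Then
$\supp\pi(i)=E^\pi(i)=E^{\pi'}(i)=\supp\pi'(i)$
has at most $r$ elements. Together with Step 1, this proves the second assertion of (a).

\emph{Step 4: arbitrary $U$ and $g$.} Take finite sets $U^n$ increasing to a dense subset of $U$. On $\Sc\times U^n$, choose $g_n$ within $1/n$ of $g$ and outside the above null sets. Let $\pi^n$ be an equilibrium for $(U^n,g_n,p)$. Along a subsequence, $k(\pi^n)$ is a constant admissible vector $k$ and $\pi^n(i)\to\pi(i)$ weakly for all $i$. Then $|\supp\pi(i)|\le k_i$. The averaged rewards and transition matrices converge, and hence so do the values. The equilibrium inequalities pass to the limit for $u\in\bigcup_nU^n$, and extend to all $u\in U$ by continuity.

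(b) For each $i$ with $k_i\ge2$, take a copy of the model in Lemma~\ref{lem:block} with $m=k_i-1$, and let $i$ play the role of state $1$. These copies need $\sum_i(k_i-1)\le d-1$ states other than $\partial$. They can therefore be placed on disjoint subsets of $\Sc$, with at least one state left over. Make the leftover states absorbing with zero reward, and let one of them serve as $\partial$ for all copies. Let $U$ be the product of the action sets, with each copy reading only its own coordinate. The copies do not interact, so every equilibrium has $|\supp\pi(i)|\ge k_i$ for all $i$.

Finally, the regret is jointly continuous in $(g,p,\pi)$, and the set of $\pi$ with $|\supp\pi(i)|<k_i$ for some $i$ is compact. The regret is positive on this set in the model just built, and hence in all nearby models.

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
\emph{Step 1: a product inequality.} For bounded Borel $y,z$ on $\Theta$, put
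\[
(Bz)(\theta):=\sum_c\omega_c1_{\{\theta\le c\}}z[c],\qquad\langle y,z\rangle_*:=\int y\,Bz\,d\zeta=\sum_c\omega_c\,y[c]\,z[c].
\]
Since $(y\,Bz)[c]=\sum_{c'}\omega_{c'}\,y[c\wedge c']\,z[c']$, the Cauchy--Schwarz inequality and the bound $y[c\wedge c']^2\le y[c]^2+y[c']^2$ give
\begin{equation}\label{eq:prod}
\|y\,Bz\|_*\le\sqrt2\,\|y\|_*\|z\|_*.
\end{equation}

\emph{Step 2: the model.} Extend $b_j$ to $\N_0$ by $b_j(0):=-\sum_{s\ge1}\delta(s)b_j(s)$, and put $\phi_j(t):=\sum_{s\ge0}\delta(t+s)b_j(s)$. The extended sequence has $\ell^1$-norm at most one, and $\phi_j(t)=(Db_j)(t)$ for $t\ge1$. By \eqref{eq:dual},
\begin{equation}\label{eq:phi}
\phi_j(0)=0,\qquad\|\phi_j\|\le1,\qquad\sum_{s\ge1}a_j(s)\phi_l(s)=\sigma_j1_{\{j=l\}}.
\end{equation}
Let $w_s:=\frac1{4s(s+1)}$ for $s\ge1$, and let $\bar a_j(s):=\sum_{1\le t<s}a_j(t)w_{s-t}$. We have $|a_j(s)|\le8T_j^2w_s$. Also, $w_{s-t}\le(1+t)^2w_s$ for $1\le t<s$, so $|\bar a_j(s)|\le4T_j^2w_s$.

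The auxiliary states are an absorbing state $\partial$ with zero reward and the intermediate states of the following routes, which start from $\Theta$ and are indexed by $s\ge1$.
\begin{itemize}
\item Route $(s,\pm)$ pays $\pm1$ exactly $s$ periods later, pays nothing at other times, and ends at $\partial$.
\item Route $(s,c)$, for rational $c\in(0,1]$, pays nothing on the way. It draws $\theta'$ from $\zeta$ and arrives, exactly $s$ periods after its start, at $\theta'$ if $\theta'\le c$ and at $\partial$ otherwise.
\end{itemize}
Put $\beta(u,s):=-\sum_j\eta_jf_j(u)b_j(s)$ for $s\ge0$. At $\theta\in\Theta$, the action $u$ pays $\beta(u,0)$. It selects route $(s,\pm)$ with probability $\beta(u,s)^\pm$, and route $(s,c)$ with probability
\[
\omega_c\Big(w_s+\sum_j\eta_jf_j(u)\big(a_j(s)1_{\{\theta\le c\}}-\bar a_j(s)\,(B1)(\theta)\big)\Big).
\]
The remaining probability goes to $\partial$. By \eqref{eq:eta} and $0\le B1\le1$, the displayed number lies in $[0,2\omega_cw_s]$. The total probability of all routes is thus at most $\frac1{12}+\frac12$. The series converge uniformly in $u$, so the reward is continuous in $u$ and the route probabilities are continuous in $u$ as an element of $\ell^1$. This gives Assumption~\ref{as:model}.

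\emph{Step 3: a closed equation.} Fix $\pi$. Define numbers $\ell_t$ and functions $Z_t$ on $\Theta$ by
\[
\ell_t:=\sum_{s\ge1}w_s\sum_c\omega_cV^\pi_{t+s}[c],\qquad Z_t:=V^\pi_t-\ell_t.
\]
Route $(s,\pm)$ contributes $\pm\delta(t+s)$ to $Q^\pi_t$, and route $(s,c)$ contributes $V^\pi_{t+s}[c]$. Moreover,
\[
\sum_s\bar a_j(s)\sum_c\omega_cV^\pi_{t+s}[c]=\sum_sa_j(s)\ell_{t+s},\qquad BZ_t=BV^\pi_t-\ell_t\,B1.
\]
It follows that, for $\theta\in\Theta$,
\begin{equation}\label{eq:Qg}
Q^\pi_t(\theta,u)=\ell_t+\sum_j\eta_jf_j(u)\Big(-\phi_j(t)+\sum_sa_j(s)(BZ_{t+s})(\theta)\Big).
\end{equation}
Averaging over $\pi(\theta)$ gives
\begin{equation}\label{eq:Z}
Z_t=\sum_jy_j\Big(-\phi_j(t)+\sum_sa_j(s)BZ_{t+s}\Big).
\end{equation}
If $\pi=\nu$ on $\Theta$, then all $y_j$ vanish, and so do all $Z_t$. In that case $Q^\pi_0(\theta,u)=\ell_0$ for every $u$, so $\pi$ is an equilibrium. For general $\pi$, averaging \eqref{eq:Qg} over $\nu$ shows that $\max_uQ^\pi_0(\theta,u)\ge\ell_0$. Therefore
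\begin{equation}\label{eq:RZ}
\Rc(\pi)\ge-\int Z_0\,d\zeta.
\end{equation}

\emph{Step 4: the estimate.} Let $Y:=\sum_j\|y_j\|_*$ and $z^*:=\sup_t\|Z_t\|_*<\infty$. Since $\|y_j\|_*\le\eta_j$, we have $Y\le\frac1{12}$. By \eqref{eq:prod} and \eqref{eq:Z}, $z^*\le Y+\sqrt2\,Yz^*$, whence $\sqrt2\,z^*\le2Y$. By \eqref{eq:phi} and \eqref{eq:Z},
\[
\sum_sa_j(s)Z_s=-\sigma_jy_j+\sum_ly_l\sum_{s,s'}a_j(s)a_l(s')BZ_{s+s'}.
\]
By \eqref{eq:prod}, the last term has $\|\cdot\|_*$-norm at most $\sqrt2\,Yz^*\le2Y^2$. Now integrate \eqref{eq:Z} at $t=0$, using $\phi_j(0)=0$:
\[
\int Z_0\,d\zeta=\sum_j\Big\langle y_j,\sum_sa_j(s)Z_s\Big\rangle_*\le-\sum_j\sigma_j\|y_j\|_*^2+2Y^3.
\]
Finally, H\"older's inequality and \eqref{eq:eta} give
\[
Y^3\le\Big(\sum_j\sigma_j\|y_j\|_*^2\Big)\Big(\sum_j\sqrt{\|y_j\|_*/\sigma_j}\Big)^2\le\frac14\sum_j\sigma_j\|y_j\|_*^2.
\]
Combined with \eqref{eq:RZ}, this proves \eqref{eq:gadget}.

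\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
Constants depend only on $\delta$ and may change from line to line. Put $\gamma:=\alpha-1$, so that $\tau(T)\le CT^{-\gamma}$. Let $d_1\ge d_2\ge\cdots$ be the singular values of the compact symmetric operator $D$ on $\ell^2(\N)$. The outer factors in \eqref{eq:schur} are bounded with bounded inverses, and the $(k+1)$-th singular value of the middle factor lies between $\min\{1,d_k\}$ and $d_k$. As $d_k\le d_1$, we get $c\,d_k\le s_{k+1}\le C\,d_k$. It thus suffices to compare $e_k$ with $d_k$. If $d_k=0$, then $r\le k$ and $e_k=0$ by Theorem~\ref{thm:upper}. Assume $d_k>0$.

\emph{Upper bound.} Since $e_k\le2\tau(0)$, we may assume $d_k\le1$. Let $\psi_1,\dots,\psi_{k-1}$ be orthonormal eigenvectors of $D$ for the $k-1$ eigenvalues of largest modulus. Take a model with $\|g\|\le1$, an equilibrium $\pi$, and $T'\in\N$. Apply Lemma~\ref{lem:sparse} (a) to the $k-1$ functions $\sum_{s=1}^{T'}\psi_l(s)G^\pi_s$. The resulting $\pi'$ uses at most $k$ actions per state.

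For each $x$, the vector $(\Delta_s(x)1_{\{s\le T'\}})_{s\ge1}$ is orthogonal to all $\psi_l$ and has $\ell^2$-norm at most $2\sqrt{T'}$. Its image under $D$ thus has norm at most $2\sqrt{T'}d_k$. Since $|D(t,s)|\le\delta(s)$, Lemma~\ref{lem:sparse} (b) gives
\[
\|A_t\|\le2\sqrt{T'}d_k+2\tau(T'),\qquad\forall t\ge1.
\]
With $T'=\lceil1/d_k\rceil$, this is at most $Cd_k^{\gamma'}$, where $\gamma':=\min\{\frac12,\gamma\}$. Taking $T=\lceil d_k^{-\gamma'/2}\rceil$ in \eqref{eq:stab} yields $\Rc(\pi')\le C(d_k^{\gamma'/2}+d_k^{\gamma\gamma'/2})$.

\emph{Lower bound.} Let $D_T$ be $D$ with all entries outside $\{1,\dots,T\}^2$ set to zero. From $|D(s,t)|\le\delta(s+t)+\delta(s)\delta(t)$, the Hilbert--Schmidt norm of $D-D_T$ is at most $CT^{-\gamma}$. We can therefore choose $T\le Cd_k^{-1/\gamma}$ such that $D_T$ has orthonormal eigenvectors $\psi_1,\dots,\psi_k$ with eigenvalues satisfying $|\lambda_j|\ge d_k/2$. In particular, $k\le T$. Then
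\[
a_j:=\frac{\operatorname{sgn}(\lambda_j)\psi_j}{\sqrt T},\qquad b_j:=\frac{\psi_j}{2\sqrt T},\qquad\sigma_j:=\frac{|\lambda_j|}{2T}
\]
form a dual system. Put $\sigma:=d_k/(4T)$. Then $\sigma\le\sigma_j\le1$, the last inequality by \eqref{eq:phi}. Hence $\eta_j:=\eta:=\sigma/(12T^3)$ satisfies \eqref{eq:eta} with $T_j=T$.

Apply Lemma~\ref{lem:gadget} with $\Theta=\{0\}$, $U=\{0,\dots,k\}$, $\nu$ uniform, and $f_j=1_{\{j\}}-\frac1{k+1}$ for $1\le j\le k$. If $\pi(0)$ omits some action, then $|\int f_j\,d\pi(0)|\ge\frac1{k(k+1)}$ for some $j$. By \eqref{eq:gadget},
\[
\Rc(\pi)\ge\frac{\sigma\eta^2}{2k^2(k+1)^2}\ge c\,d_k^3\,T^{-13}\ge c\,d_k^{3+13/\gamma}.
\]

To obtain a finite model, merge the routes $(s,c)$ with the same $s$, which are identical when $\Theta=\{0\}$. Then redirect all routes longer than $T''$ to $\partial$. Expected rewards before time $T''$ are unaffected, so the regret changes by at most $4\tau(T'')$, uniformly in $\pi$. For large $T''$, half of the above lower bound survives.

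\subsection{Proof of Corollary~\ref{cor:hyp}}\label{app:hyp}
By Theorem~\ref{thm:approx}, it suffices to show $c\,e^{-C\sqrt n}\le s_n\le Ce^{-c\sqrt n}$ for all $n\in\N$.

\emph{Upper bound.} For $\operatorname{Re}z\ge0$, the function $z\mapsto\delta(s+z)=(1+\kappa(s+z))^{-\alpha}$ is analytic and bounded in modulus by $\delta(s)$. Fix $L\in\N$. For $0\le l<L$ and $2^l\le t<2^{l+1}$, replace $\delta(s+t)$ by its Taylor polynomial in $t$ of degree $L-1$ about $3\cdot2^{l-1}$. By Cauchy's estimates, the error is at most $\frac32\,3^{-L}\delta(s)$. Keep the row $t=0$ of $H$, and set the rows $t\ge2^L$ to zero. The resulting matrix has rank at most $L^2+1$, and its Hilbert--Schmidt distance from $H$ is at most $C(2^{L/2}3^{-L}+2^{-L(\alpha-1)})$. Hence $s_{L^2+2}\le Ce^{-cL}$.

\emph{Lower bound.} We use geometrically spaced points, as in Newman \cite{Newman64}. Let $\lambda_1:=\frac1{2\kappa}$, and let $\lambda_{a+1}$ be the least element of $\N_0+\frac1{2\kappa}$ that is at least $e^{1/\sqrt n}\lambda_a$. Then $\lambda_n\le e^{\sqrt n}(\lambda_1+n)$. Let $\varpi$ be the least eigenvalue of the positive definite matrix $((\lambda_a+\lambda_b)^{-1})_{a,b\le n}$. Cauchy's determinant formula gives the diagonal of its inverse, so
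\[
\frac1\varpi\le\sum_{a=1}^n2\lambda_a\prod_{b\ne a}\Big(\frac{\lambda_a+\lambda_b}{\lambda_a-\lambda_b}\Big)^2\le2n\lambda_n\prod_{j\ge1}\coth^4\Big(\frac j{2\sqrt n}\Big)\le Ce^{C\sqrt n}.
\]
The last step uses $\sum_{j\ge1}\ln\coth(\frac j{2\sqrt n})\le\sqrt n\int_0^\infty\ln\coth(x/2)\,dx$, where the integral is finite.

The principal submatrix of $H$ with indices $\lambda_a-\frac1{2\kappa}$ is $\kappa^{-\alpha}((\lambda_a+\lambda_b)^{-\alpha})_{a,b\le n}$, and $s_n$ is at least its least eigenvalue. For a unit vector $\xi\in\R^n$, put $f(x):=\sum_a\xi_ae^{-\lambda_ax}$. Then $\int_0^\infty f^2dx\ge\varpi$ and $f^2\le n$, so the integral of $f^2$ over $[\varpi/(2n),\infty)$ is at least $\varpi/2$. Therefore
\[
\sum_{a,b}\frac{\xi_a\xi_b}{(\lambda_a+\lambda_b)^\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty x^{\alpha-1}f(x)^2dx\ge\frac1{\Gamma(\alpha)}\Big(\frac\varpi{2n}\Big)^{\alpha-1}\frac\varpi2\ge c\,e^{-C\sqrt n}.
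\]
This proves the lower bound on $s_n$, which also shows that $r=\infty$.

\begin{thebibliography}{99}
\bibitem{AAK71} V.~M. Adamyan, D.~Z. Arov, and M.~G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem, \emph{Math. USSR Sb.} 15 (1971), 31--73.
\bibitem{AB06} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.
\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang, and Z. Zhou, Relaxed equilibria for time-inconsistent Markov decision processes, arXiv:2307.04227.
\bibitem{Blackwell65} D. Blackwell, Discounted dynamic programming, \emph{Ann. Math. Statist.} 36 (1965), 226--235.
\bibitem{CW26} F. Cao and Z. Wang, Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration, arXiv:2608.20811.
\bibitem{Games} \emph{Existence of equilibria for time-inconsistent games in discrete time}, cited here as described in \cite{CW26}.
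\bibitem{FS96} E.~A. Feinberg and A. Shwartz, Constrained discounted dynamic programming, \emph{Math. Oper. Res.} 21 (1996), 922--945.
\bibitem{FF58} M.~E. Fisher and A.~T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, \emph{Proc. Cambridge Philos. Soc.} 54 (1958), 417--425.
\bibitem{Harsanyi73} J.~C. Harsanyi, Oddness of the number of equilibrium points: a new proof, \emph{Internat. J. Game Theory} 2 (1973), 235--250.
\bibitem{HZ21} Y.-J. Huang and Z. Zhou, Strong and weak equilibria for time-inconsistent stochastic control in continuous time, \emph{Math. Oper. Res.} 46 (2021), 428--451.
\bibitem{JN21} A. Ja\'skiewicz and A.~S. Nowak, Markov decision processes with quasi-hyperbolic discounting, \emph{Finance Stoch.} 25 (2021), 189--229.
\bibitem{KS95} T. Kailath and A.~H. Sayed, Displacement structure: theory and applications, \emph{SIAM Rev.} 37 (1995), 297--386.
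\bibitem{KRS99} M.~A. Khan, K.~P. Rath, and Y. Sun, On a private information game without pure strategy equilibria, \emph{J. Math. Econom.} 31 (1999), 341--359.
\bibitem{Laibson97} D. Laibson, Golden eggs and hyperbolic discounting, \emph{Quart. J. Econ.} 112 (1997), 443--477.
\bibitem{LP92} G. Loewenstein and D. Prelec, Anomalies in intertemporal choice: evidence and an interpretation, \emph{Quart. J. Econ.} 107 (1992), 573--597.
\bibitem{Newman64} D.~J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.
\bibitem{NR92} A.~S. Nowak and T.~E.~S. Raghavan, Existence of stationary correlated equilibria with symmetric information for discounted stochastic games, \emph{Math. Oper. Res.} 17 (1992), 519--526.
\bibitem{Serfozo79} R.~F. Serfozo, An equivalence between continuous and discrete time Markov decision processes, \emph{Oper. Res.} 27 (1979), 616--620.
\bibitem{Strotz55} R.~H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Rev. Econ. Stud.} 23 (1955), 165--180.
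\bibitem{WYZZ26} Z. Wang, X. Yu, J. Zhang, and Z. Zhou, Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization, arXiv:2603.10321.
\bibitem{Widom66} H. Widom, Hankel matrices, \emph{Trans. Amer. Math. Soc.} 121 (1966), 1--35.
\end{thebibliography}

\end{document}
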